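# Fast Sampling of Signed Multi-Rooted Spanning Trees with Heavy Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The label propagation operator of a signed graph is an average over signed multi-rooted spanning trees (SMRSTs) in which every negative cycle has weight 2. Loop-erased random walks only produce cycle weights up to 1, and the usual importance sampling correction has an exponential sample bound. We ask how heavy the cycles can be made if the cycles found in one run are reused as roots in the next. For every fixed $\theta<1+e^2\approx 8.39$, every directed graph, and arbitrary cycle weights in $[0,\theta]$, we prove that the resulting Markov chain has a constant spectral gap. A nested version samples in the time of Wilson's algorithm, up to a polylogarithmic factor. No determinantal structure is needed. The constant cannot be raised above 28 unless NP = RP.

## 1 Introduction

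Random spanning forests allow a single sample to estimate all rows of a Laplacian operator at once. On signed graphs, these forests may contain negative cycles. Sun and Zhang [23] write the label propagation operator $\boldsymbol Q=-\boldsymbol L_{U,U}^{-1}\boldsymbol L_{U,L}$ as an expectation over SMRSTs $\phi$ weighted by $2^{c(\phi)}\prod_{e\in\phi}|\boldsymbol W_e|$, where $c(\phi)$ counts negative cycles. Their algorithm MultiTreeQ samples without the factor $2^{c(\phi)}$ and restores it as an importance weight.

However, the resulting sample bound is proportional to $(\alpha/\beta)^2$, where $\alpha$ and $\beta$ are the maximum and the mean of this weight. For $r$ disjoint negative triangles, with unit weights and every node joined to a label, $\alpha=2^r$ and $\beta=(10/9)^r$. The obstacle is that the sampler uses a cycle's weight as the probability of keeping it, so weights above 1 are out of reach. Assessing the importance sampler leads to still heavier cycles, since the second moment of its weight corresponds to cycle weight 4.

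This raises a question: *can repeated runs of the weight-1 sampler produce heavier cycles, and how much heavier?* We study a simple rule, which freezes a random subset of the current cycles, treats them as additional roots, and runs the sampler again. Our contributions are the following.

- For arbitrary cycle weights bounded by a constant $\theta<1+e^2$, this rule has a spectral gap independent of the graph (Theorem 4.4). Nesting it gives a sampler that makes polylogarithmically many runs (Theorem 4.5).
- For SMRSTs the gap is at least $1/32$, which removes $\alpha/\beta$ from the estimation of $\boldsymbol Q$. We also approximate $\beta$ and the second moment of the importance weight (Section 4.5).
- Sampling is NP-hard for general weights when $\theta>28$, and for undirected signed graphs when $\theta$ is a large constant (Theorem 5.1).

## 2 Related Work

Three lines of work are closest to ours.

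**Cycle popping.** Kassel and Kenyon [15] extended Wilson's algorithm [25] to cycle weights in $[0,1]$. Larger weights have been handled by importance sampling, for magnetic Laplacians [12, 14] and for signed graphs [22, 23]. Constantin [11] observed that cycle popping applies after conditioning on the cycles of weight above 1, and Lemma 4.1 is a randomized form of that observation. We know of no earlier efficient sampler for general weights in $[0,\theta]$ with any $\theta>1$.

**Determinantal measures.** On undirected signed graphs, the weight-2 measure is determinantal [16]. Up to edge weights, weight $\theta$ corresponds to raising its probabilities to the power $\log_4(2\theta)$. Log-concavity handles powers up to 1, that is, weights up to 2 [2]. Chen and Liu [8] recently gave an FPRAS for the normalizing constant of a product of two determinantal processes, which corresponds to weight 8. These methods do not depend on hitting times, but they use matroid structure. Our results go past weight 8, and they allow directed graphs and a separate weight for every cycle.

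**Mixing and correlation decay.** Our chain is the field dynamics of Chen, Feng, Yin and Zhang [7] applied to cycles, and it resembles the Chayes–Machta algorithm [5]. The passage from spectral independence [1] to a spectral gap follows [7, 10]. The use of coupling independence [9] and path coupling [3] in a recursive sampler follows Chen and Feng [6].

Our partition function is an independence polynomial, and we use its standard recurrence [19]. The number $e^2$ is the large-degree ratio of Weitz's threshold [24] to Shearer's [20]. Hard-core sampling results do not apply here, because the activities have both signs and there are exponentially many cycles. The main new ingredient is the influence bound of Theorem 4.3.

## 3 Preliminaries

This section fixes notation and recalls the basic sampler.

### 3.1 Graph and Matrix Definitions

We consider a signed graph, possibly directed, with weight matrix $\boldsymbol W$ and transition matrix $\boldsymbol P=\boldsymbol D^{-1}|\boldsymbol W|$. Its nodes are split into labeled nodes $V_L$ and unlabeled nodes $V_U$, and $n=|V_U|$. Every unlabeled node is assumed to have a directed path to $V_L$. We write
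$$\tau=\mathrm{Tr}\big((\boldsymbol I-\boldsymbol P_{UU})^{-1}\big)\ge n$$
for the expected number of steps of Wilson's algorithm [18, 25].

A *cycle* is a directed simple cycle in $V_U$. This includes going back and forth along an undirected edge, which is a positive cycle. We let $p(C)$ be the product of the transition probabilities along $C$, and also write $C$ for its node set. A *packing* is a set of node-disjoint cycles, and $\mathcal C+C$ means $\mathcal C\cup\{C\}$. The sets $A-x$, $A-C$ and $A-\mathcal C$ are obtained from $A$ by deleting the indicated nodes.

### 3.2 Forests with Weighted Cycles

A *forest on* $A\subseteq V_U$ chooses one outgoing arc at each node of $A$. Nodes outside $A$ act as roots. The cycles of a forest $\phi$ form a packing $\mathcal C=\mathcal C(\phi)$. For cycle weights $\omega\ge0$, define
$$Z_\omega(A)=\sum_{\phi\text{ on }A}\ \prod_{e\in\phi}\boldsymbol P_e\prod_{C\in\mathcal C(\phi)}\omega(C).$$
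Let $\mathbb P^\omega_A$ and $\mathbb E^\omega_A$ denote the corresponding distribution and expectation. We omit $A$ when $A=V_U$. By the matrix-tree theorem, $Z_\omega(A)\ge Z_0(A)=\det(\boldsymbol I-\boldsymbol P_{AA})>0$.

Write $\omega=1+(\omega-1)$ and expand. Since $\boldsymbol P$ is stochastic, $Z_\omega(A)$ is the sum of $\prod_{C\in\mathcal C}(\omega(C)-1)p(C)$ over all packings $\mathcal C$ in $A$. Hence, for $x\in A$,
$$Z_\omega(A)=Z_\omega(A-x)+\sum_{C:\,x\in C\subseteq A}(\omega(C)-1)\,p(C)\,Z_\omega(A-C).\tag{1}$$

Let $\omega_\theta$ equal $\theta$ on negative cycles and $0$ on positive cycles. Then $\mathbb P^{\omega_1}$ is the proposal distribution of [23], $\mathbb P^{\omega_2}$ is its target distribution, and $\beta=Z_{\omega_2}/Z_{\omega_1}$.

### 3.3 Cycle Popping

For weights $\nu\le1$, the procedure $\mathrm{Pop}(\nu,A)$ runs Wilson's algorithm on $A$ with one change. When the walk closes a cycle $C$, it keeps $C$ and stops with probability $\nu(C)$, and otherwise erases it. We charge unit time for a walk step or a biased coin, and $O(|C|)$ time for evaluating the weight of $C$.

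**Lemma 3.1** ([15, 25]). *$\mathrm{Pop}(\nu,A)$ samples exactly from $\mathbb P^\nu_A$ in expected time $O(\tau)$.*

Reversibility is not needed here. In the stack representation, distinct visible cycles are disjoint, so the procedure is partial rejection sampling on an extremal instance [13]. It reads no more arcs than Wilson's algorithm on the same stacks, whose expected count is $\mathrm{Tr}((\boldsymbol I-\boldsymbol P_{AA})^{-1})\le\tau$.

## 4 Cycle Recycling Framework

Throughout this section, fix $1<\theta<1+e^2$ and weights $0\le\omega\le\theta$, and put $\nu=\omega/\theta$. Implicit constants depend only on $\theta$. Omitted proofs are in Appendices A and B.

### 4.1 Recycling Cycles as Roots

**Lemma 4.1.** *For any weights $\omega'$, draw $\phi\sim\mathbb P^{\omega'}_S$ and freeze each of its cycles independently with probability $s$. Given the frozen packing $\mathcal K$, the rest of $\phi$ has law $\mathbb P^{(1-s)\omega'}_{S-\mathcal K}$.*

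*Proof.* The frozen cycles contribute a factor depending only on $\mathcal K$. The other arcs form an arbitrary forest on $S-\mathcal K$, in which each cycle $C$ contributes $(1-s)\omega'(C)$. □

A *recycling round* freezes each cycle of the current forest with probability $1-1/\theta$, and replaces everything outside the frozen packing $\mathcal K$ by $\mathrm{Pop}(\nu,V_U-\mathcal K)$. By Lemma 4.1, this resamples the forest conditionally on $\mathcal K$, so it is reversible with respect to $\mathbb P^\omega$. For SMRSTs, a round keeps each negative cycle on a fair coin and reruns the sampler of MultiTreeQ.

### 4.2 Influence of a Single Cycle

The bound on $\theta$ enters only through the following inequality.

**Lemma 4.2.** *There are constants $\gamma\in(0,\frac12]$ and $K\ge1$ such that, for all $z\in[0,\theta]$ and $c\ge0$,*
$$e^{\gamma c}\big(z/K+|z-1|\,c\big)\le e^c+z-1.\tag{2}$$
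*For $\theta=2$, one may take $\gamma=\frac12$ and $K=2$.*

*Proof.* The left side is convex in $z$ and the right side is affine, so it suffices to check $z=0$ and $z=\theta$. The case $z=0$ follows from $c\le2\sinh(c/2)$.

Let $z=\theta$. For $c$ above some $c_0$, the inequality holds with $\gamma=\frac12$ and $K=1$, and hence with smaller $\gamma$ and larger $K$. On $[0,c_0]$, the left side tends uniformly to $(\theta-1)c$ as $\gamma\to0$ and $K\to\infty$. This limit is strictly below $e^c+\theta-1$. That is clear for $c\le1$, and for $c>1$ we have $(\theta-1)(c-1)<e^2(c-1)\le e^c$.

For $\theta=2$ and the stated constants, the inequality reads $1+c\le2\cosh(c/2)$. It follows from $1+c\le 2+c^2/4$. □

Given costs $d(C)\ge1$, call a function $f$ on packings *$d$-Lipschitz* if $|f(\mathcal C+C)-f(\mathcal C)|\le d(C)$ whenever $\mathcal C+C$ is a packing. The next theorem says that forcing one cycle changes the random packing by at most a constant times that cycle's cost.

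**Theorem 4.3.** *There is a constant $\eta=\eta(\theta)$ such that, for every graph and every $\nu\le 1$, there are costs $d(C)\ge1$ with the following property. For all $t\in[1,\theta]$, all $S\subseteq V_U$, all cycles $C\subseteq S$, and all $d$-Lipschitz functions $f$ on packings in $S$,*
$$\big|\mathbb E^{t\nu}_{S-C}f(\mathcal C+C)-\mathbb E^{t\nu}_Sf(\mathcal C)\big|\le\eta\,d(C).\tag{3}$$
*Moreover, $\mathbb E^{t\nu}_S\sum_{C\in\mathcal C}d(C)\le\theta\tau$.*

The same costs work for every $S$, which is what permits path coupling. They appear only in the analysis and are never computed.

### 4.3 Spectral Gap

**Theorem 4.4.** *The recycling chain has spectral gap at least $\theta^{-(1+K/\gamma)}$. For $\theta=2$, the gap is at least $1/32$.*

### 4.4 Algorithm Design and Analysis

A constant gap can still require a long burn-in, because $\mathbb P^\nu$ and $\mathbb P^\omega$ may be nearly singular. Algorithm 1 avoids this by raising the weights through a constant number of nested levels. It takes an upper bound $\bar\tau\ge\tau$, of which only the logarithm matters. For undirected graphs with edge set $E$ and weights $\pm1$, one may use $\bar\tau=2|E|n$.

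**Algorithm 1: RecycleTree$(\omega,\theta,\delta)$**

1. Set $m=\lceil2\eta\ln\theta\rceil$ and $s=1-\theta^{-1/m}$. Let $T$ be the least positive integer with $mT^m2^{-T}\theta\bar\tau\le\delta$.
2. Define $\mathrm{Sample}(0,S)$ to be the packing of $\mathrm{Pop}(\nu,S)$.
3. For $k\ge1$, define $\mathrm{Sample}(k,S)$ as follows. Start from $\mathcal C=\emptyset$, repeat the next two steps $T$ times, and return $\mathcal C$.
   - Form $\mathcal K$ by keeping each cycle of $\mathcal C$ independently with probability $s$.
   - Set $\mathcal C\leftarrow\mathcal K\cup\mathrm{Sample}(k-1,S-\mathcal K)$.
4. Compute $\mathcal C=\mathrm{Sample}(m,V_U)$. Return its arcs together with $\mathrm{Pop}(0,V_U-\mathcal C)$.

**Theorem 4.5.** *Fix $1<\theta<1+e^2$. For every graph, all cycle weights $0\le\omega\le\theta$, and every $\delta\in(0,\frac12)$, Algorithm 1 returns a forest whose law is within total variation distance $\delta$ of $\mathbb P^\omega$. Its expected running time is*
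$$O\big(\tau\log^{m}(\bar\tau/\delta)\big),$$
*where $m$ depends only on $\theta$.*

### 4.5 Estimators and Theoretical Guarantees

Consider an undirected signed graph. Let $X_{ij}(\phi)$ be the sign of the path from $i$ to the label $j$ in $\phi$, or $0$ if there is no such path. Theorem 4.4 of [23] states that $\boldsymbol Q_{ij}=\mathbb E^{\omega_2}X_{ij}$.

**Corollary 4.6.** *Take $\omega=\omega_2$ and $\theta=2$. Obtain $\phi_1$ either from Algorithm 1 with error $\delta/2$, or from $\mathrm{Pop}(\omega_1,V_U)$ followed by at least $32\ln(\beta/\delta)$ recycling rounds. Obtain $\phi_2,\dots,\phi_l$ by successive rounds. If $l\ge126\,\epsilon^{-2}\ln(4/\delta)$, then for each pair $i,j$, with probability at least $1-\delta$,*
$$\Big|\frac1l\sum_{k=1}^lX_{ij}(\phi_k)-\boldsymbol Q_{ij}\Big|\le\epsilon.$$

**Corollary 4.7.** *In the setting of Theorem 4.5, the ratio $Z_\omega/Z_{\omega/\theta}$ can be estimated to relative error $\epsilon$, with probability at least $3/4$, using $O(n/\epsilon^2)$ calls to Algorithm 1 with $\delta=\Theta(\epsilon^2/n)$.*

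Taking $\omega=\omega_2$ and $\theta=2$ estimates $\beta$. Taking $\omega=\omega_4$ and $\theta=4$ estimates $\mathbb E^{\omega_1}[4^{c(\phi)}]$. Together these give the effective sample fraction $\beta^2/\mathbb E^{\omega_1}[4^{c(\phi)}]$ of MultiTreeQ, even when it is exponentially small.

## 5 Hardness for Large Weights

Some constant bound on the weights is necessary.

**Theorem 5.1.** *Unless NP = RP, no algorithm samples $\mathbb P^\omega$ within total variation distance $\delta$ in time polynomial in $n$, $\tau$ and $1/\delta$ in either of the following settings:*

*(a) directed graphs with weights in $\{1,\theta\}$, for any fixed rational $\theta>28$, where the cycles of weight $\theta$ are listed in the input;*

*(b) undirected signed graphs with $\omega=\omega_\theta$, for any sufficiently large fixed $\theta$.*

## 6 Conclusion

Reusing cycles as roots extends cycle popping from weight 1 to every weight below $1+e^2$, with polylogarithmic overhead. In particular, the weight 2 of SMRSTs lies well inside the tractable range.

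Several limitations remain. The exact threshold for general weights lies between $1+e^2$ and 28, and we do not determine it. The exponent $m$ given by our proof is large, and we have run no experiments. Corollary 4.6 improves the guarantee for SMRST estimators, but we do not claim that it beats linear solvers for computing $\boldsymbol Q$.

## A Auxiliary Lemmas

For node sets $A\subseteq V_U$ and $X$, put $\Gamma_\omega(A,X)=Z_\omega(A\setminus X)/Z_\omega(A)$. Deleting nodes one at a time writes this ratio as a product of single-node ratios. By (1), for $x\in A$,
$$\frac1{\Gamma_\omega(A,x)}=1+\sum_{C:\,x\in C\subseteq A}(\omega(C)-1)\,p(C)\,\Gamma_\omega(A-x,C).\tag{4}$$

**Lemma A.1.** *If $0\le\omega'\le\min(\omega,1)$, then $\Gamma_\omega(A\cap S,X)\le\Gamma_{\omega'}(A,X)$ for all $A,S,X$.*

*Proof.* Resetting $\omega$ to 1 on cycles not contained in $S$ preserves the hypothesis and turns $Z_\omega(A)$ into $Z_\omega(A\cap S)$. So we may assume $S=V_U$.

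We use induction on $|A|$. By the product formula, it suffices to treat $X=\{x\}$ with $x\in A$. Since $\omega'\le1$, the induction hypothesis gives
$$(\omega(C)-1)\Gamma_\omega(A-x,C)\ge(\omega'(C)-1)\Gamma_\omega(A-x,C)\ge(\omega'(C)-1)\Gamma_{\omega'}(A-x,C).$$
Now apply (4). □

For the rest of this appendix, fix $\nu\le1$, $t\in[1,\theta]$ and $S\subseteq V_U$, and let $\omega$ denote $t\nu$. For $x\in A\subseteq V_U$, define
$$H(A)=\ln\frac{Z_\nu(A)}{Z_0(A)},\qquad F(A)=H(A)+\ln\frac{Z_{\omega}(A\cap S)}{Z_\nu(A\cap S)},\qquad g(A,x)=F(A)-F(A-x).$$
The term $H$ does not depend on $S$ or $t$. It will supply the costs in Theorem 4.3.

**Lemma A.2.** *We always have $g(A,x)\ge0$. Moreover, let $B=A\cap S$ and $x\in B$, and put $c_C=F(A-x)-F(A-C)$. Then*
$$\sum_{C:\,x\in C\subseteq B}p(C)\,\Gamma_\omega(B,C)\,\big(e^{c_C}+\omega(C)-1\big)\le1-e^{-g(A,x)}.\tag{5}$$

*Proof.* All sums below run over cycles through $x$. Put
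$$\rho(A,X)=\frac{\Gamma_\nu(A\cap S,X)}{\Gamma_\nu(A,X)},\qquad\widetilde\Gamma(A,X)=\rho(A,X)\,\Gamma_0(A,X).$$
Lemma A.1 gives $\rho\le1$ and $\Gamma_\nu\le\Gamma_0$. From the definition of $F$,
$$e^{F(A)-F(A\setminus X)}=\widetilde\Gamma(A,X)/\Gamma_\omega(A\cap S,X).\tag{6}$$

Let $u_C=1-\mathbb I(C\subseteq S)\,\rho(A-x,C)\ge0$ and $\Sigma=\sum_{C\subseteq A}p(C)\Gamma_0(A-x,C)u_C$. Subtracting two instances of (4) gives
$$\frac1{\Gamma_\nu(B,x)}-\frac1{\Gamma_\nu(A,x)}=\sum_{C\subseteq A}(1-\nu(C))\,p(C)\,\Gamma_\nu(A-x,C)\,u_C\le\Sigma.$$
Multiplying by $\Gamma_\nu(A,x)\le\Gamma_0(A,x)$ yields $1/\rho(A,x)\le1+\Gamma_0(A,x)\Sigma$. Divide by $\Gamma_0(A,x)$ and use (4) with zero weights to obtain
$$\frac1{\widetilde\Gamma(A,x)}\le\frac1{\Gamma_0(A,x)}+\Sigma=1-\sum_{C\subseteq B}p(C)\,\widetilde\Gamma(A-x,C).\tag{7}$$

Now $\Gamma_\omega(B,C)=\Gamma_\omega(B,x)\Gamma_\omega(B-x,C)$. By (6) and (4), the left side of (5) therefore equals
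$$1-\Gamma_\omega(B,x)\Big(1-\sum_{C\subseteq B}p(C)\,\widetilde\Gamma(A-x,C)\Big).$$
By (7) and (6), this is at most $1-\Gamma_\omega(B,x)/\widetilde\Gamma(A,x)=1-e^{-g(A,x)}$.

Finally, we prove $g\ge0$ by induction on $|A|$. If $x\notin S$, then $g(A,x)=\ln(\Gamma_0(A,x)/\Gamma_\nu(A,x))\ge0$. If $x\in S$, then every $c_C\ge0$ by induction, so the left side of (5) is nonnegative. □

**Lemma A.3.** *Let $J$ be a function on subsets of $V_U$ whose increments $j(A,x)=J(A)-J(A-x)$ satisfy $0\le j\le\gamma g$. Put $\Lambda(A)=e^{J(V_U)-J(A)}$ and $d(C)=\Lambda(V_U-C)$. Let $f$ be $d$-Lipschitz on packings in $S$.*

*(a) For all $x\in A\subseteq V_U$,*
$$\big|\mathbb E^\omega_{A\cap S}f-\mathbb E^\omega_{(A-x)\cap S}f\big|\le K\Lambda(A-x)\big(1-e^{-g(A,x)}\big).$$

*(b) If also $g\le Mj$ for some $M\ge1$, then (3) holds for this $t$ and $S$ with $\eta=1+KM$.*

*Proof.* (a) We use induction on $|A|$ and drop the superscript $\omega$. If $x\notin S$, the left side is zero. Otherwise put $B=A\cap S$.

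Equation (1) for $B$ is an identity of polynomials in the variables $\omega(C)$, whose monomials are indexed by packings. Multiplying the coefficient of each packing $\mathcal C$ by $f(\mathcal C)$ gives
$$Z_\omega(B)\,\mathbb E_Bf=Z_\omega(B-x)\,\mathbb E_{B-x}f+\sum_{C:\,x\in C\subseteq B}p(C)Z_\omega(B-C)\,\mathbb E_{B-C}\big[\omega(C)f(\mathcal C+C)-f(\mathcal C)\big].$$
Subtract (1) multiplied by $\mathbb E_{B-x}f$, and divide by $Z_\omega(B)$. This gives
$$\mathbb E_Bf-\mathbb E_{B-x}f=\sum_{C:\,x\in C\subseteq B}p(C)\,\Gamma_\omega(B,C)\,\Delta_C,\tag{8}$$
where
$$\Delta_C=\omega(C)\,\mathbb E_{B-C}\big[f(\mathcal C+C)-f(\mathcal C)\big]+(\omega(C)-1)\big(\mathbb E_{B-C}f-\mathbb E_{B-x}f\big).$$

The function $\Lambda$ does not decrease when nodes are deleted. Hence the first expectation in $\Delta_C$ is at most $d(C)\le\Lambda(A-C)$ in absolute value. For the second term, delete the nodes of $C-x$ from $A-x$ one at a time. The induction hypothesis and $1-e^{-g}\le g$ give
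$$|\mathbb E_{B-C}f-\mathbb E_{B-x}f|\le K\Lambda(A-C)\,c_C.$$
Also $\Lambda(A-C)\le\Lambda(A-x)e^{\gamma c_C}$, because $j\le\gamma g$. By (2),
$$|\Delta_C|\le K\Lambda(A-x)\,e^{\gamma c_C}\Big(\frac{\omega(C)}K+|\omega(C)-1|\,c_C\Big)\le K\Lambda(A-x)\big(e^{c_C}+\omega(C)-1\big).$$
Substituting into (8) and applying (5) proves (a).

(b) We have $1-e^{-g}\le1-e^{-Mj}\le M(1-e^{-j})$. So the bound in (a) is at most $KM(\Lambda(A-x)-\Lambda(A))$. Delete the nodes of $C$ from $V_U$ one at a time. The bounds telescope to
$$|\mathbb E_Sf-\mathbb E_{S-C}f|\le KM(d(C)-1).$$
Adding $C$ to the packing changes $f$ by at most $d(C)$, which gives (3). □

**Lemma A.4.** *Let $\eta_0=1+K/\gamma$. Under $\mathbb P^\omega_S$, let $I_C=\mathbb I(C\in\mathcal C)$ and $\pi_C=\mathbb E I_C$. For all real numbers $b_C$,*
$$\mathrm{Var}\Big(\sum_Cb_CI_C\Big)\le\eta_0\sum_C\pi_Cb_C^2.$$

*Proof.* Restrict to cycles with $\pi_C>0$, and put $\Psi_{CC'}=\mathbb E[I_{C'}\mid I_C=1]-\pi_{C'}$. Given $I_C=1$, the rest of the forest has law $\mathbb P^\omega_{S-C}$.

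Apply Lemma A.3(b) with $J=\gamma F$, $M=1/\gamma$ and $f=\sum_{C'}\mathrm{sign}(\Psi_{CC'})\,d(C')\,I_{C'}$. It gives $\sum_{C'}|\Psi_{CC'}|\,d(C')\le\eta_0d(C)$ for every $C$, so $\Psi$ has spectral radius at most $\eta_0$.

The covariance matrix of the indicators is $\Pi\Psi$, where $\Pi=\mathrm{diag}(\pi)$. The matrix $\Pi^{1/2}\Psi\Pi^{-1/2}$ is symmetric and similar to $\Psi$. Therefore $\Pi\Psi\preceq\eta_0\Pi$. □

## B Proofs

### B.1 Proof of Theorem 4.3

Let $h(A,x)=H(A)-H(A-x)$, and regard $g$ as a function of $t$ for fixed $S$. At $t=1$ we have $g=h$. Also $t\,\partial_t\ln Z_{t\nu}(B)=\mathbb E^{t\nu}_B|\mathcal C|$. Hence Lemma A.3(a), with $J=0$ and $f=|\mathcal C|$, gives $|t\,\partial_tg|\le Kg$. By Grönwall's inequality,
$$\theta^{-K}h\le g\le\theta^Kh\qquad\text{for all }t\in[1,\theta]\text{ and all }S.$$

Take $J=\gamma\theta^{-K}H$. Then $0\le j\le\gamma g$ and $g\le(\theta^{2K}/\gamma)\,j$. Lemma A.3(b) gives (3) with $\eta=1+K\theta^{2K}/\gamma$ and
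$$d(C)=\left(\frac{\Gamma_0(V_U,C)}{\Gamma_\nu(V_U,C)}\right)^{\gamma\theta^{-K}}\le\frac{\Gamma_0(V_U,C)}{\Gamma_\nu(V_U,C)}.$$
These costs depend on neither $t$ nor $S$.

For the last claim, Lemma A.1 gives, for $C\subseteq S$,
$$\mathbb P^{t\nu}_S(C\in\mathcal C)=t\nu(C)\,p(C)\,\Gamma_{t\nu}(S,C)\le\theta\,p(C)\,\Gamma_\nu(V_U,C).$$
The expected total cost is therefore at most
$$\theta\sum_{x\in V_U}\sum_{C\ni x}p(C)\,\Gamma_0(V_U,C)=\theta\sum_{x\in V_U}\big(\Gamma_0(V_U,x)-1\big)\le\theta\tau.$$
The equality is (1) with zero weights. The final inequality uses Cramer's rule, $\Gamma_0(V_U,x)=((\boldsymbol I-\boldsymbol P_{UU})^{-1})_{xx}$. □

### B.2 Proof of Theorem 4.4

Draw $\phi\sim\mathbb P^{\theta\nu}$ and give each of its cycles an independent exponential clock of rate 1. For $0\le u\le\ln\theta$, let $\mathcal K_u$ consist of the cycles whose clocks have rung by time $u$. By Lemma 4.1, given $\mathcal K_u$, the rest of $\phi$ has law $\mathbb P^{t\nu}_S$ with $t=\theta e^{-u}\in[1,\theta]$ and $S=V_U-\mathcal K_u$.

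Given $\mathcal K_u$, the past ringing times are independent of $\phi$. So for any function $f$ on forests, $N_u=\mathbb E[f\mid\mathcal K_u]$ is a martingale. Put $v(u)=\mathbb E\,\mathrm{Var}(f\mid\mathcal K_u)$. Then $v(0)=\mathrm{Var}f$, and $v(\ln\theta)$ is the Dirichlet form of $f$ for one recycling round.

Condition on $\mathcal K_u$, and use the notation of Lemma A.4 for the conditional law. For $\pi_C>0$, put
$$b_C=\mathbb E[f\mid I_C=1]-\mathbb Ef=\mathrm{Cov}(f,I_C)/\pi_C.$$
During a further time $\xi$, there are three possibilities:

- Exactly the cycle $C$ is added. This has probability $\xi\pi_C+O(\xi^2)$, and $N$ changes by $b_C+O(\xi)$.
- No cycle is added, and $N$ changes by $O(\xi)$.
- Several cycles are added. This has probability $O(\xi^2)$.

The error constants here may depend on the graph and on $f$. Since $v(u)-v(u+\xi)=\mathbb E(N_{u+\xi}-N_u)^2$, we obtain $-v'(u)=\mathbb E\sum_C\pi_Cb_C^2$.

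Conditionally on $\mathcal K_u$, Cauchy–Schwarz and Lemma A.4 give
$$\sum_C\pi_Cb_C^2=\mathrm{Cov}\Big(f,\sum_Cb_CI_C\Big)\le\Big(\mathrm{Var}(f\mid\mathcal K_u)\cdot\eta_0\sum_C\pi_Cb_C^2\Big)^{1/2}.$$
Thus $-v'\le\eta_0v$, and $v(\ln\theta)\ge\theta^{-\eta_0}\mathrm{Var}f$. For $\theta=2$, Lemma 4.2 gives $\eta_0=5$. □

### B.3 Proof of Theorem 4.5

Put $t_k=\theta^{k/m}$. Then $(1-s)t_k=t_{k-1}$ and $s\le(\ln\theta)/m\le1/(2\eta)$.

Fix $k\ge1$ and $S$. Let $R$ be the Markov kernel on packings given by one iteration of $\mathrm{Sample}(k,S)$, with the recursive call replaced by an exact sample from $\mathbb P^{t_{k-1}\nu}_{S-\mathcal K}$. By Lemma 4.1, $R$ preserves the law of $\mathcal C$ under $\mathbb P^{t_k\nu}_S$.

Let $f$ be $d$-Lipschitz for the costs of Theorem 4.3, and put $\psi(\mathcal K)=\mathbb E^{t_{k-1}\nu}_{S-\mathcal K}f(\mathcal K\cup\mathcal C)$. Applying (3) on $S-\mathcal K$ to $f(\mathcal K\cup\cdot)$ gives $|\psi(\mathcal K+C)-\psi(\mathcal K)|\le\eta d(C)$. If $\mathcal K$ is the random frozen part of $\mathcal C$, then
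$$|Rf(\mathcal C+C)-Rf(\mathcal C)|=s\,\big|\mathbb E[\psi(\mathcal K+C)-\psi(\mathcal K)]\big|\le\tfrac12d(C).$$
So $R$ halves Lipschitz constants. Every indicator function $f$ is $d$-Lipschitz, because $d\ge1$. By stationarity,
$$\big|R^Tf(\emptyset)-\mathbb E^{t_k\nu}_Sf\big|\le2^{-T}\,\mathbb E^{t_k\nu}_S\sum_{C\in\mathcal C}d(C)\le2^{-T}\theta\tau.$$

Let $\delta_k$ be the largest total variation error of $\mathrm{Sample}(k,S)$ over all $S$. Then $\delta_0=0$. Coupling each of the $T$ recursive calls with an exact sample gives $\delta_k\le T\delta_{k-1}+2^{-T}\theta\tau$. Hence $\delta_m\le mT^m2^{-T}\theta\tau\le\delta$.

Given its full packing $\mathcal C$, the rest of a forest drawn from $\mathbb P^\omega$ has law $\mathbb P^0_{V_U-\mathcal C}$. So step 4 adds no error.

Finally, $T=O(\log(\bar\tau/\delta))$. The algorithm makes $T^m+1$ calls to Pop, each of expected cost $O(\tau)$ whatever its input. The remaining work is $O(nT^m)$. □

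### B.4 Proofs of Corollaries 4.6 and 4.7

*Corollary 4.6.* The density of $\mathbb P^{\omega_1}$ with respect to $\mathbb P^{\omega_2}$ is $\beta2^{-c(\phi)}\le\beta$. By Theorem 4.4, and since a conditional resampling has nonnegative spectrum, the distance to stationarity after $b$ rounds is at most $\frac12\sqrt\beta\,e^{-b/32}$. Either initialization is therefore within $\delta/2$ of $\mathbb P^{\omega_2}$.

León and Perron [17] prove the following for a stationary ergodic reversible finite chain whose second eigenvalue is at most $\lambda\in[0,1)$. The average of a $[0,1]$-valued function over $l$ steps deviates from its mean by at least $a$ with probability at most $2\exp(-2\frac{1-\lambda}{1+\lambda}la^2)$. Apply this to $(1+X_{ij})/2$ with $\lambda=31/32$ and $a=\epsilon/2$. The bound is $2e^{-l\epsilon^2/126}\le\delta/2$. □

*Corollary 4.7.* For $k=0,\dots,n-1$, independently draw a forest with weights $\theta^{k/n}\nu$, and put $Y_k=\theta^{|\mathcal C|/n}\ge1$. The means telescope, so $Y=\prod_kY_k$ has mean $Z_{\theta\nu}/Z_\nu$.

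Lemma A.4 gives $\mathrm{Var}|\mathcal C|\le\eta_0n$. The map $y\mapsto\theta^{y/n}$ is $(\theta\ln\theta/n)$-Lipschitz on $[0,n]$, so $\mathrm{Var}\,Y_k=O(1/n)$. Hence $\mathbb EY^2/(\mathbb EY)^2=O(1)$. By Chebyshev's inequality, the average of $O(\epsilon^{-2})$ copies of $Y$ has relative error at most $\epsilon$ with probability at least $7/8$. Replacing exact samples by Algorithm 1, with a small enough $\delta=\Theta(\epsilon^2/n)$, loses at most another $1/8$. □

### B.5 Proof of Theorem 5.1

(a) Sly and Sun [21] show that, unless NP = RP, there is no FPRAS for $\sum_{I\text{ independent}}\lambda^{|I|}$ on graphs of maximum degree 4 when $\lambda>27/16$. This class is closed under vertex deletion. By the standard self-reduction, there is then no approximate sampler for the corresponding hard-core distribution that runs in time polynomial in the graph size and $1/\delta$.

Since $\theta>28$, we can fix a rational $q<\frac12$ with $\lambda=(\theta-1)q^4>27/16$. Given a simple graph $\mathcal H$ of maximum degree 4, add dangling edges until every vertex meets four edges. Let $V_U$ be the set of all these edges.

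For each vertex $v$, join its four edges in a directed cycle $C_v$ whose arcs have probability $q$. Send the remaining probability at each node to a single label. This probability is at least $1-2q$, so $\tau=O(n)$. Give the cycles $C_v$ weight $\theta$ and all other cycles weight 1.

Draw $\phi\sim\mathbb P^\omega$, and mark each $C_v\in\mathcal C(\phi)$ independently with probability $1-1/\theta$. Marked cycles then carry weight $\theta-1$, and all unmarked cycles carry weight 1. The cycles $C_u$ and $C_v$ are disjoint exactly when $u$ and $v$ are distinct and nonadjacent. So the marked vertices form an independent set $I$ with probability proportional to $((\theta-1)q^4)^{|I|}=\lambda^{|I|}$. A sampler for $\mathbb P^\omega$ would therefore sample the hard-core distribution.

(b) Maximum node-disjoint triangle packing is APX-hard on graphs of maximum degree 4 [4]. Thus, for some $\xi>0$, it is NP-hard to approximate within a factor $1-\xi$. Let $\mathcal H$ be such a graph, with $n$ nodes and optimum $k^*$. We may assume that every node lies in a triangle. Every node is then in or adjacent to a triangle of an optimal packing, so $k^*\ge n/15$.

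Give all edges of $\mathcal H$ weight $-1$. Join every node to one label by an edge of weight $M=\lfloor\theta^{1/4}\rfloor$. For large $\theta$, we have $M^4\le\theta\le M^5$ and $\tau\le2n$. The negative cycles are the odd cycles of $\mathcal H$.

Up to a common factor, an SMRST with $a$ arcs inside $\mathcal H$ has weight $\theta^{c(\phi)}M^{-a}$. A triangle contributes $z=\theta/M^3\ge M$, while longer odd cycles and all other arcs contribute at most 1. So a forest with $k$ triangles has weight at most $z^k$. An optimal packing, with all other nodes pointing to the label, has weight $z^{k^*}$.

There are at most $5^n$ forests. The probability of drawing at most $(1-\xi)k^*$ triangles is therefore at most $5^nM^{-\xi n/15}$, which is at most $2^{-n}$ for large $\theta$. A sampler with error $1/4$ would find a $(1-\xi)$-approximate packing with probability at least $1/2$, which implies NP = RP. □
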